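# Compression Is Not Skipping: Distributed SGD When Unexpected Skips Depend on the Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Distributed stochastic gradient descent can save communication by compressing messages or by sending them less often. We show that these two options differ polynomially once workers also suffer unexpected skips that may depend on their samples. We consider smooth nonconvex objectives, identically distributed data, shared randomness, and noise with a bounded $q$-th moment, $2\le q\le\infty$. Up to three quarters of the workers may skip each upload. We give an algorithm, CalSkipDSGD, in whose running time the costs of compression and of unexpected skips add, up to logarithmic factors, even with one bit per message. In contrast, every algorithm that uploads only in every $h$-th iteration pays a skip cost growing as $\sqrt h$, however long its messages are. The bounds match up to logarithmic factors in high dimension and at small target error, provided that the uplink rate is at least the guaranteed downlink rate and the server is not silent for too long. For bounded noise, there are systems in which the same bit rate finds an $\varepsilon$-stationary point in $\tilde\Theta(\varepsilon^{-3})$ iterations with compression and $\tilde\Theta(\varepsilon^{-7/2})$ iterations with periodic uploads.

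**INDEX TERMS** Compressed and skipped communication, data-dependent stragglers, control variates, lower bounds.

## I. INTRODUCTION

In distributed stochastic gradient descent (DSGD), $M$ workers compute stochastic gradients and a server combines them. To cut traffic by a factor $h$, a worker can shorten each message by that factor, or send a full message once every $h$ iterations. Existing theory gives these choices closely parallel guarantees [2]. On reliable links, the cost of compression is nearly settled for contractive compressors [3] and for random sparsifiers [4], [5].

Phuong, Phong, and Fukushima [1] regard a skip as extreme compression. Their algorithm CompSkipDSGD compresses in both directions and lets the workers and the server skip unexpectedly. Their convergence theorem puts no condition on the skip flags, and they conclude that skips and compression affect only a higher-order term. The question remains open after their proof, which takes the damping factor $\gamma=1-1/(T+1)$ although the constant in their Lemma 2 grows at least as $(1-\gamma^2)^{-2}$.

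Unrestricted flags may depend on the data, as when a difficult batch makes a worker late. The gradients that arrive are then a biased sample. Data-dependent delays have been analyzed for uncompressed, bounded gradients [6], [7]. Compression adds a new difficulty. A worker that needs $n$ iterations to transmit a vector holds the sum of $n$ unreported gradients. In some directions this sum may fluctuate $\sqrt n$ times as much as one gradient, so a skip can hide $\sqrt n$ times as much.

This suggests that the costs of compression and of unexpected skips must multiply. We prove that they do multiply for periodic uploads and for worst-case contractive compressors, but that a suitable code makes them add.

### A. OUR CONTRIBUTION

Let $f:\mathbb R^d\to\mathbb R$ be $L$-smooth with initial gap at most $\Delta$, and let the noise have $L^q$ norm at most $\sigma$. Workers may upload $b$ bits in every $h$-th iteration, and up to $s\le 3M/4$ of them skip each upload. The server can broadcast $d$ bits at least once every $H\ge h$ iterations. Put

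$$
K=\frac{L\Delta}{\varepsilon^2},\quad B=1+\frac{\sigma^2}{\varepsilon^2},\quad \alpha=\frac sM,\quad r=\frac q{q-1},\quad w=\frac{dh}{bM},
$$

with $r=1$ for $q=\infty$, and

$$
Q=H+\frac BM+\alpha B^{r/2}+\alpha\sqrt{hB}. \tag{1}
$$

Tildes hide powers of $\log(2dMKB)$.

- **The costs add.** With shared randomness, CalSkipDSGD finds an $\varepsilon$-stationary point in $\tilde O(K(Q+w+\sqrt{wB}))$ iterations for every $b\ge1$ (Theorem 1). The terms containing $s$ involve neither $b$ nor $d$.
- **Periodic uploads amplify skips.** Suppose $H\le B$, $K$ is at least logarithmic, and $d$ exceeds $K$ by a logarithmic factor. Then every randomized protocol needs $\tilde\Omega(KQ)$ iterations, even with local steps and unlimited messages (Theorem 2). This determines the complexity when $b/h\ge d/H$ (Corollary 1).
- **Contraction is not enough.** In a similar range of parameters, a protocol that must work with every $\delta$-contractive compressor needs $\tilde\Omega(K\alpha\sqrt{B/\delta})$ iterations (Corollary 2). An error-feedback analysis that uses only contraction therefore cannot give Theorem 1.

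**TABLE 1.** CalSkipDSGD and the closest earlier results.

| Work | Compression | Data-dependent skips or delays | Result |
|---|---|---|---|
| [3] | contractive or unbiased | no | nearly tight bounds |
| [4], [5] | random sparsifiers | no | nearly tight bounds |
| [6], [7] | none | yes, for bounded gradients | upper bounds |
| This paper | any $b\ge1$ bits | yes, for $2\le q\le\infty$ | additive bound, nearly tight as in Corollary 1 |

The terms $w+\sqrt{wB}$ already occur for compressed minibatch SGD without skips [4], [5]. We do not prove them optimal. For $q=\infty$ and $h=1$, the skip term corresponds to the uncompressed $\varepsilon^{-3}$ term in [6], [7].

The main idea is to remove what a skip could hide. If the mean of a random sketch of dimension about $n$ is public, a worker can use the sketch as a control variate. Its sum of $n$ gradients then fluctuates in each direction about as little as a single gradient does. Such a sum can safely be sent slowly, which lets the server estimate a sketch twice as long. Repeating this step leads to the whole gradient.

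Several ingredients are borrowed. Calibration on auxiliary variables comes from survey sampling [8], and sketched regression from [9]. Our quantizer is a Gaussian variant of a mechanism in [10]. Lemma 1 is a resilience bound [11], proved in the style of [12]. We also use compressed gradient differences [13] and confidence amplification [14]. The lower bound builds on chain functions [15], [16] and on the counting argument of Misra and Gries [18]. Its terms $H$ and $B/M$ are of a familiar kind [5], [16], [17]. Our main new claims are the recursive calibration scheme with its additive guarantee and the necessity of $\alpha\sqrt{hB}$.

## II. CalSkipDSGD AND ITS ANALYSIS

We first fix the model. Iteration $t$ has three parts.

1. Each worker chooses a point using anything it has seen, and obtains a stochastic gradient there on a fresh batch.
2. If $h$ divides $t$, the *environment* makes at most $s$ workers skip. Every other worker sends at most $b$ bits. Each worker learns its own flag, and the server learns all flags.
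3. The environment decides whether the server skips. If it does not, the server broadcasts at most $d$ bits to all workers. The server never skips $H$ consecutive iterations.

The parties know the problem parameters and share fresh random coins. The environment knows $f$, the protocol, and all batches and coins drawn so far, but not future ones. A *round* is a block of $h$ iterations ending with an upload.

**Assumption 1:** $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2:** The batches $\xi$ are independent and identically distributed across workers and iterations. For every $x$, we have $\mathbf E\,g(x,\xi)=\nabla f(x)$ and $\|g(x,\xi)-\nabla f(x)\|_{L^q}\le\sigma$.

Here $\|Y\|_{L^q}$ is the $L^q$ norm of the Euclidean length of $Y$. Let $T^\star$ be the least number of iterations after which the server of some protocol outputs $\hat x$ with

$$
\Pr(\|\nabla f(\hat x)\|\le\varepsilon)\ge 3/4
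$$

for every instance and environment. Throughout, $K\ge1$, $h\le H$, and $s\le3M/4$. The letters $c,C$ denote positive absolute constants.

Let $\Lambda=\lceil C_0\log(2dMKB)\rceil$. All parties hold the same point $x$ and gradient estimate $\hat g$. For an accuracy $\eta\ge\varepsilon/4$, define

$$
\bar\sigma=8+\frac\sigma\eta,\quad G=\bar\sigma(16\bar\sigma)^{r-1},\quad S=81+\frac{\bar\sigma^2}h,\quad R=C_1\Lambda\Big(\sqrt S+\frac Gh\Big).
$$

We fix a large constant $C_1$ first and a large constant $C_0$ afterwards. Let $\mathrm{clip}_a$ be projection onto the centered ball of radius $a$. From its gradients $g_1,\dots,g_h$ at $x$ in one round, a worker forms a *sample*

$$
X=\mathrm{clip}_R\Big(\frac1h\sum_{t=1}^h\mathrm{clip}_G\Big(\frac{g_t-\hat g}\eta\Big)\Big). \tag{2}
$$

With $w_0=d/(bM)$, set

$$
\tau=1+\frac SM+\frac{(s+1)R}M+w_0+\sqrt{w_0S},\qquad J=\lfloor\log_2\min\{\tau,d,S\}\rfloor .
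$$

For $0\le j\le J$, set

$$
n_j=2^j,\quad m_j=81\Lambda^4n_j,\quad N_j=\lceil\Lambda^8M\tau/n_j\rceil,\quad t_j=3n_j+\Lambda,
$$

and put $m_{J+1}=d$. Since $R\le C\Lambda B$, a large $C_0$ ensures

$$
J+1\le\Lambda,\qquad \max\{N_j,\ 100R,\ m_j+m_{j+1}\}\le2^\Lambda . \tag{3}
$$

---

**Algorithm 1** DSGD With Calibrated and Skipped Communication (CalSkipDSGD)

*Main procedure*

1. Set $x=\hat g=0$. Let $i_0\ge0$ be the least integer with $2\cdot8^{i_0}\varepsilon\ge\sqrt{2L\Delta}$. Call Refine$(8^i\varepsilon/4)$ for $i=i_0,\dots,0$.
2. While $\|\hat g\|>3\varepsilon/4$, and at most $8K$ times, set $x\leftarrow x-\frac{\varepsilon}{2L}\frac{\hat g}{\|\hat g\|}$ and call Refine$(\varepsilon/4)$. Then output $x$.

*Refine$(\eta)$*

3. Run Estimate $8\Lambda$ times. The server selects an output $y$ within distance $1/2$ of more than half of the outputs, or any output if none qualifies. It broadcasts $y$, and all parties set $\hat g\leftarrow\hat g+\eta y$.

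*Estimate*

4. For $1\le j\le J$, draw a shared matrix $\Pi_j\in\mathbb R^{m_j\times d}$ with independent $N(0,1/m_j)$ entries. Let $\Pi_0=0$, $\Pi_{J+1}=I$, and $y_0=0$. Define $U_j(X)=\Pi_jX$ if $\|\Pi_jX\|\le2\|X\|$, and $U_j(X)=0$ otherwise.
5. Run phases $j=0,\dots,J$ as follows, and output $y_{J+1}$.

• **Each worker** produces successive *packets* by lines 6–8 for $\lceil t_jN_j/(M-s)\rceil+2t_j$ rounds.

6. Draw $n_j$ training samples. Let $\mathsf U,\mathsf U'$ have their images under $U_j,U_{j+1}$ as columns. Set $\Phi=\mathsf U'\mathsf U^+$, where $+$ denotes the pseudoinverse. Replace $\Phi$ by $0$ if its operator norm exceeds $1+1/\Lambda$.
7. Draw $n_j$ new samples $X_t$ and compute
$$
Z=\frac1{n_j}\sum_{t=1}^{n_j}\big[U_{j+1}(X_t)-\Phi(U_j(X_t)-y_j)\big].
$$
8. Send $\rho=\lceil\|Z\|\rceil$ in $\Lambda$ bits. Then send the $n_jb$ signs $\beta_l=\chi_l\,\mathrm{sign}\langle u_l,Z\rangle$. The $u_l$ are shared standard Gaussian vectors, and the $\chi_l$ are independent signs with mean $\|Z\|/\rho$. If $Z=0$, send arbitrary signs.

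• **The server**

9. Decode each complete packet as $W=\rho\sqrt{\pi/2}\,(n_jb)^{-1}\sum_l\beta_lu_l$.
10. Among the first $N_j$ packets to be *started*, with ties broken by worker index, average those that were completed. Project onto the ball of radius $20$ and round to a grid with Euclidean error at most $\Lambda^{-2}$. Broadcast the result as $y_{j+1}$.

---

A packet takes $t_j$ steps: $2n_j$ for sampling, $\Lambda$ for $\rho$, and $n_j$ for the signs. The integer $\rho$ fits in $\Lambda$ bits because $\|Z\|\le6R+42$. A worker completes one step in each round in which it does not skip. After a skip it repeats the same step, keeping whatever it had drawn for that step. The server can thus follow every worker's progress from the flags. Long broadcasts are split into pieces of $d$ bits.

Lines 6 and 7 perform the calibration. The map $\Phi$ predicts the next sketch from the current one, whose mean is approximately known. Line 10 commits to a packet before its contents exist, so the environment can bias the average only by withholding committed packets.

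We use the following inequality [20]. For independent centered vectors with $\|Y_t\|\le a$, and for $p\ge2$,

$$
\Big\|\sum_tY_t\Big\|_{L^p}\le C\Big(\sqrt{p\sum_t\mathbf E\|Y_t\|^2}+pa\Big). \tag{4}
$$

**Theorem 1:** Under Assumptions 1 and 2, for every $b\ge1$ and every environment, Algorithm 1 outputs an $\varepsilon$-stationary point with probability at least $3/4$ within

$$
C\Lambda^{12}K\big(Q+w+\sqrt{wB}\big)
$$

iterations.

*Proof:* Consider a call to Refine$(\eta)$ that starts with $\|\nabla f(x)-\hat g\|\le8\eta$. Then $\|(g_t-\hat g)/\eta\|_{L^q}\le\bar\sigma$.

Clipping a vector $Y$ at radius $a$ moves its mean by at most $\mathbf E\|Y\|^p/a^{p-1}$. The inner clipping in (2) therefore moves the mean by at most $\bar\sigma^q/G^{q-1}=1/16$, and it has no effect if $q=\infty$. The average inside (2) has mean of norm at most $9$ and second moment at most $S$. By (4), its $L^\Lambda$ norm is at most $R/2$ when $C_1$ is large. So the outer clipping moves the mean by at most $R2^{-\Lambda}\le1/16$. With $\mu=\mathbf EX$, we obtain

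$$
\|X\|\le R,\qquad\mathbf E\|X\|^2\le S,\qquad\|\mu\|\le9, \tag{5}
$$

and $\|\mu-(\nabla f(x)-\hat g)/\eta\|\le1/8$.

By Lemma 4 in the appendix, each run of Estimate is within $1/4$ of $\mu$ with probability at least $3/4$, conditionally on the earlier runs. By the Azuma–Hoeffding inequality, more than half of the runs are this accurate, except with probability $e^{-\Lambda}$. In that case a qualifying output exists, and every qualifying output is within $3/4$ of $\mu$. The call then ends with $\|\nabla f(x)-\hat g\|\le\eta$.

Smoothness gives $\|\nabla f(0)\|\le\sqrt{2L\Delta}$. Hence each call in line 1 starts with the required accuracy if the earlier calls succeeded. The same holds in line 2, because a step changes the gradient by at most $\varepsilon/2$. There are at most $CK$ calls, so all succeed with probability at least $1-CKe^{-\Lambda}\ge3/4$.

On this event, $\|\hat g\|>3\varepsilon/4$ implies $\langle\nabla f(x),\hat g/\|\hat g\|\rangle\ge\varepsilon/2$. A step then decreases $f$ by at least

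$$
\frac{\varepsilon^2}{4L}-\frac{\varepsilon^2}{8L}=\frac{\varepsilon^2}{8L}.
$$

More than $8K$ such steps are impossible. The loop therefore ends with $\|\hat g\|\le3\varepsilon/4$, and so $\|\nabla f(x)\|\le\varepsilon$.

By Lemma 4, a call takes at most $C\Lambda^{11}(h\tau+H)$ iterations. Since $\bar\sigma\le12\sqrt B$ and $G\le16\bar\sigma^r$,

$$
h\tau\le C\Lambda\Big[h+\frac BM+\frac{s+1}M\big(\sqrt{hB}+B^{r/2}\big)+w+\sqrt{hw}+\sqrt{wB}\Big].
$$

Finally, use $\sqrt{hB}/M\le h+B/M$, $B^{r/2}\le B$, $\sqrt{hw}\le h+w$, and $h\le H$. ∎

## III. LOWER BOUNDS

Write $\lambda=\log(2MKB)$.

**Theorem 2:** Suppose $K\ge C\lambda$, $d\ge CK\lambda$, and $h\le H\le B$. Then

$$
T^\star\ge cKQ/\lambda^3 .
$$

This remains true if messages in both directions have unlimited length.

The proof occupies Sections III-A to III-C. Since $Q\le4B$, it suffices to consider protocols with $T\le4KB$ iterations.

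### A. THE HARD INSTANCE

Let $x=(x_1,\dots,x_k)$ have blocks in $\mathbb R^m$. Draw $\theta_1,\dots,\theta_k$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. We use three functions.

- Let $\psi(z)=\|z\|^2/2$ for $\|z\|\le2$, and $\psi(z)=2\|z\|-2$ otherwise.
- Let $\phi(z)=\phi_0(\|z\|)z/\|z\|$, where $\phi_0$ is smooth, equals the identity on $[0,2]$, is constant on $[3,\infty)$, and has derivative in $[0,1]$. Then $\phi$ is $1$-Lipschitz and $\|\phi\|\le3$.
- Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$.

Put $a_0=1$, $a_j(x)=\chi(\|x_j-\theta_j\|)$, and

$$
F(x)=\sum_{j=1}^k\psi(x_j)-\sum_{j=1}^ka_{j-1}(x)\big(3+\langle\theta_j,\phi(x_j)\rangle\big). \tag{6}
$$

Each term involves at most two consecutive blocks and has a Lipschitz gradient, with a constant independent of $m$. Thus $F$ is $L_0$-smooth for an absolute constant $L_0$. Also $F(0)-\inf F\le6k$.

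Let $\pi(x)$ be the largest $j$ with $\|x_j-\theta_j\|<1/2$, or $0$ if there is none. We claim that

$$
\pi(x)<k\quad\Longrightarrow\quad\|\nabla F(x)\|>1/4 . \tag{7}
$$

Take the first $j$ with $\|x_j-\theta_j\|>1/4$, so that $a_{j-1}=1$. If $\|x_j\|\le2$, the $j$-th block of $\nabla F$ is $x_j-\theta_j$ plus a nonnegative multiple of $x_j-\theta_j$. If $\|x_j\|>2$, then $\nabla a_j=0$ and this block has norm at least $2-1$. This proves (7).

Set

$$
k=\Big\lfloor\frac K{96L_0}\Big\rfloor,\qquad m=\lceil8\log(8k(4MKB+1))\rceil,\qquad f(x)=\frac{16L_0\varepsilon^2}LF\Big(\frac{Lx}{4L_0\varepsilon}\Big).
$$

Then $m=O(\lambda)$, and the hypotheses give $k\ge4m$ and $d\ge km$. Extra coordinates are ignored. The function $f$ satisfies Assumption 1, and its gradient is $4\varepsilon\nabla F$. We work in the coordinates of $F$, where by (7) a successful output has $\pi(\hat x)=k$.

**The oracle.** A batch consists of vectors $V_1,\dots,V_k$ that are independent given $\theta$. The law of $V_j$ depends only on $\theta_j$, and its mean is $\theta_j$. At a point with $\pi(x)=j$, keep only the first $j+1$ terms of the second sum in (6), replace $\theta_{j+1}$ by $V_{j+1}$, and return the gradient. If $j=k$, return $\nabla F(x)$.

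The discarded terms have zero gradient at $x$, and the remaining expression is affine in $\theta_{j+1}$. The answer is therefore unbiased, with error at most $C\|V_{j+1}-\theta_{j+1}\|$. Given $x$ and $j$, it depends only on $\theta_1,\dots,\theta_j$ and $V_{j+1}$.

Let $A=c_1\sigma/\varepsilon$ for a small constant $c_1$. When $A\ge2$, we use two laws for $V_j$.

- *Dense law.* The coordinates are independent, take the values $\pm A/\sqrt m$, and have the required means.
- *Sparse law.* $V_j=A^r\theta_j$ with probability $A^{-r}$, and $V_j=0$ otherwise.

Both have $\|V_j-\theta_j\|_{L^q}\le A+1$, so Assumption 2 holds. For either law, a group of $n$ independent copies of $V_j$ has distribution $(1-p)P_0+pP_{\theta_j}$, where $P_0$ does not depend on $\theta_j$, for any $p\le1$ with

$$
p\ge m\sqrt{2n}/A\quad\text{(dense)},\qquad p\ge nA^{-r}\quad\text{(sparse)}. \tag{8}
$$

For the sparse law, $P_0$ is the point mass at zero. For the dense law, the two possible distributions of one coordinate have Kullback–Leibler divergence at most $4/A^2$. By Pinsker's inequality, their $n$-fold products have a common part of mass at least $1-\sqrt{2n}/A$. The product of these common parts over the $m$ coordinates gives (8).

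We may thus attach to each group an indicator that equals $1$ with probability $p$, independently of $\theta$ and of the other indicators. Call the group *blank* if its indicator is $0$. A blank group is drawn from $P_0$.

**Levels.** Each argument below assigns a *level* to every query and to the output, as a function of the indicators. In a *modified run*, a query of level $\ell$ is answered with the maximum defining $\pi$ restricted to $j\le\ell$.

We will arrange that in the modified run, given the indicators, a point of level $\ell$ depends only on $\theta_1,\dots,\theta_\ell$, on vectors $V_j$ with $j\le\ell$, on blank groups, and on coins. It is then independent of $\theta_{\ell+1},\dots,\theta_k$.

For fixed $z$, we have $\Pr(\|z-\theta_j\|<1/2)\le e^{-m/8}$. Indeed, any two cube points within $1/2$ of $z$ have inner product above $1/2$, and Hoeffding's inequality applies. So, except with probability $(MT+1)ke^{-m/8}\le1/8$, every point of the modified run has $\pi$ at most its level. On this event the true and modified runs coincide, by induction over the queries. We conclude:

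> $(\ast)$ If the output has level below $k$ with probability at least $1/2$, then for some $\theta$ the protocol fails with probability at least $3/8$.

As a first use, take exact gradients and no skips. Give level $t-1$ to the queries of iteration $t$, and level $T$ to the output. Then $(\ast)$ gives $T\ge k$. If $A^2<8m^2$, then $Q\le4B\le C\lambda^2$, and Theorem 2 follows. From now on assume

$$
n_*=\lfloor A^2/(8m^2)\rfloor\ge1 .
$$

Then $A^2\ge cB$ and $n_*\ge cB/\lambda^2$.

As a second use, take the dense law and no skips, and list the $MT$ queries in time order. Without changing the law of the run, we may take each $V_j$ that is needed from an independent stack for index $j$. Let the first $n_*$ entries of each stack form a group, with $p=1/2$.

Use one level $\ell$ for all parties, starting at $0$. While $\ell<k$, raise it as soon as group $\ell+1$ is not blank or $n_*$ queries have been made at level $\ell$. This has the required dependence. With probability at least $1/2$, at least $k/2$ groups are blank, and each of them takes $n_*$ queries to pass. Hence $(\ast)$ gives

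$$
T\ge\frac{kn_*}{2M}\ge\frac{cKB}{M\lambda^2}. \tag{9}
$$

### B. THE COST OF WORKER SKIPS

Let the server never skip. For each round, worker $i$, and index $j$, form a group from the $h$ copies of $V_j$ in that worker's batches. Suppose that (8) holds with $n=h$ and some $p\le1/2$.

Maintain a server level $P$ and worker levels $\ell_i\ge P$, all initially $0$. In each round, do the following.

1. At the start of the round, raise each $\ell_i$ until $\ell_i=k$ or the worker's current group with index $\ell_i+1$ is blank. Its queries in this round have level $\ell_i$.
2. At the upload, replace $P$ by the $(s+1)$-st largest worker level. The workers with $\ell_i>P$ skip. There are at most $s$ of them.
3. Replace each $\ell_i$ by $\max\{\ell_i,P\}$.

This environment is admissible. It needs the indicators only at the upload, and it can then sample them from their conditional law given $\theta$ and the batches already drawn.

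The required dependence follows by induction. A worker's answers use only indices up to its level and a blank group. The server hears only from workers of level at most $P$. Its broadcasts reach workers of level at least $P$. The flags are functions of the indicators. We give the output the final level $P$.

Consider the nonnegative potential $\sum_i(\ell_i-P)$. Each raise in step 1 adds one to it. If step 2 increases $P$ by $u$, then steps 2 and 3 together reduce it by at least $(s+1)u$. Hence $P$ is at most the total number of raises in step 1 divided by $s+1$.

The expected number of such raises per worker and round is at most $\sum_{l\ge1}p^l\le2p$. Therefore

$$
\mathbf EP\le\frac{2pM}{s+1}\cdot\frac Th .
$$

By Markov's inequality and $(\ast)$, success requires

$$
T>\frac{kh(s+1)}{4pM}. \tag{10}
$$

Inserting the two values of $p$ from (8) gives

$$
T\ge\frac{cK\alpha\sqrt{hB}}\lambda\quad\text{if }h\le n_*,\qquad\quad T\ge cK\alpha B^{r/2}\quad\text{if }2h\le A^r. \tag{11}
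$$

### C. THE COST OF SERVER SKIPS

Use the dense law and windows of $n=\min\{H,n_*\}$ iterations, so that $p=1/2$ is allowed. No worker skips. The server skips except in the last iteration of each window.

Run the level process of Section III-B with windows in place of rounds and with $s=0$. Uploads inside a window preserve the required dependence, because no worker hears from the server before the window ends.

In one window, $P$ grows by at most the largest number of raises of any worker. The mean of this maximum is at most

$$
\sum_{l\ge1}\min\{1,M2^{-l}\}\le\log_2M+2\le m .
$$

By $(\ast)$, success requires $m\lceil T/n\rceil>k/2$. Since $k\ge4m$ and $H\le B$,

$$
T\ge\frac{k\min\{H,n_*\}}{4m}\ge\frac{cKH}{\lambda^3}. \tag{12}
$$

This also covers the cases left out of (11). If $h>n_*$, the first inequality in (12) gives $T\ge cKB/\lambda^3$, and $B\ge\alpha\sqrt{hB}$. If $2h>A^r$, then $\alpha B^{r/2}\le CH$.

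Thus each of the four terms of $Q$, multiplied by $cK/\lambda^3$, is a lower bound on $T^\star$. This proves Theorem 2. ∎

### D. COMPARISON AT EQUAL COMMUNICATION RATES

**Corollary 1:** Under the hypotheses of Theorem 2, if $b/h\ge d/H$, then

$$
T^\star=\tilde\Theta\Big(K\Big[H+\frac BM+\alpha B^{r/2}+\alpha\sqrt{hB}\Big]\Big).
$$

*Proof:* Here $w\le H/M$, so $w+\sqrt{wB}\le2H+B/M$. Apply Theorems 1 and 2. ∎

To compare the two ways of saving communication, fix $L,\Delta,\sigma>0$ and let $\varepsilon\to0$. Take $M=2\lceil B\rceil$ and $H=\lfloor B^{r/2}\rfloor$. Let $d\ge CK\lambda$ be a multiple of $H$ that is polynomial in $1/\varepsilon$. Both systems in Table 2 allow $d/H$ uplink bits per worker and iteration on average.

**TABLE 2.** Optimal iteration counts at the same bit rate.

| Use of the uplink | $s=0$ | $s=M/2$ |
|---|---|---|
| Compression: $h=1$, $b=d/H$ | $\tilde\Theta(\varepsilon^{-2-r})$ | $\tilde\Theta(\varepsilon^{-2-r})$ |
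| Periodic uploads: $h=H$, $b=d$ | $\tilde\Theta(\varepsilon^{-2-r})$ | $\tilde\Theta(\varepsilon^{-3-r/2})$ |

Without unexpected worker skips, the two systems are equivalent up to logarithms. With them, compression is polynomially faster for every $q>2$. For bounded noise the exponents are $3$ and $7/2$.

For $q=2$, which is the variance assumption of [1], the term $\alpha B^{r/2}$ equals $sB/M$. Data-dependent skips then affect the leading $\varepsilon^{-4}$ term of every algorithm.

Finally, recall that a random map $\mathcal C$ is $\delta$-contractive if $\mathbf E\|\mathcal C(z)-z\|^2\le(1-\delta)\|z\|^2$ for all $z$. As in [3], compressors at different workers may share randomness.

**Corollary 2:** Suppose $K\ge C\lambda$, $d\ge CK\lambda$, and $1\le1/\delta\le cB/\lambda^2$. Consider protocols in which each non-skipping worker sends one vector per iteration through a given compressor, and sends nothing else. A protocol that succeeds for all $\delta$-contractive compressors needs at least $cK\alpha\sqrt{B/\delta}/\lambda$ iterations.

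*Proof:* We use an erasure compressor, as in [19]. In each iteration a common coin lets all messages pass with probability $\delta$ and otherwise replaces them by zero.

Put $h=\lceil1/\delta\rceil$, so that $h\le n_*$. Condition on the coins. Cut time after every passing iteration and after every multiple of $h$. The resulting windows have length at most $h$, and the expected number of completed windows is at most $2\delta T$.

The argument of Section III-B applies to these windows with the dense law and $p=m\sqrt{2h}/A$. It gives $\mathbf EP\le4pM\delta T/(s+1)$. The claim follows from Markov's inequality and $(\ast)$. ∎

## IV. CONCLUSION

When skips depend on the data, the frequency of uploads matters in addition to their bit rate. Calibration lets frequent short messages withstand such skips as well as uncompressed messages do, up to logarithmic factors. Infrequent periodic messages cannot do so in general, whatever their length.

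The result is asymptotic. We have not optimized the logarithmic factors or run experiments. The lower bound does not cover upload times chosen adaptively by the workers, and we have not shown that $w+\sqrt{wB}$ is necessary on very slow uplinks. Heterogeneous data also remains open, because calibration uses the common mean of the workers' sketches.

## APPENDIX: HELPING LEMMAS

**Lemma 1:** Let $D_1,\dots,D_N$ be independent copies of a centered vector $D$. Suppose $\mathbf E\|D\|^2\le\nu$ and $\|\langle v,D\rangle\|_{L^\Lambda}\le\kappa$ for every unit vector $v$. Let $4s\le N\le2^\Lambda$. If $\bar D$ is the average after an arbitrary, data-dependent deletion of at most $2s$ vectors, then

$$
\mathbf E\|\bar D\|\le C\Big(\sqrt{\nu/N}+\frac{(s+1)\kappa}N\Big).
$$

*Proof:* Let $\omega(z)=(z-2\kappa)_+$. For every set $I$ with $|I|\le2s$,

$$
\Big\|\sum_{l\in I}D_l\Big\|\le4s\kappa+\sup_{\|v\|=1}\sum_{l=1}^N\omega(\langle v,D_l\rangle).
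$$

For each $v$, we have $\mathbf E\,\omega(\langle v,D\rangle)\le\kappa^\Lambda/(2\kappa)^{\Lambda-1}\le2\kappa/N$. The function $\omega$ is $1$-Lipschitz and vanishes at $0$. By symmetrization and the contraction inequality [21], with independent random signs $\epsilon_l$, the expected supremum is at most

$$
2\kappa+4\,\mathbf E\Big\|\sum_l\epsilon_lD_l\Big\|\le2\kappa+4\sqrt{N\nu}.
$$

Also $\mathbf E\|\sum_lD_l\|\le\sqrt{N\nu}$, and at least $N/2$ vectors remain. ∎

**Lemma 2:** Condition on the history before phase $j$. The packets averaged in line 10 can be obtained from $N_j$ independent copies of $W$ by deleting at most $2s$ of them.

*Proof:* Number the packets in their order of starting. A packet gets its number before any of its samples or coins is drawn. Every later draw is assigned to a packet in advance and is independent of the past. The law of the run is therefore unchanged if packet $l$ reads its samples and coins from an independent tape number $l$, revealed as it is used. The first $N_j$ tapes define independent copies of $W$, whether or not their packets finish.

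Each round completes at least $M-s$ steps. So at least $N_j$ packets have started after $\lceil t_jN_j/(M-s)\rceil$ rounds. At that time each worker has at most one unfinished packet. The remaining $2t_j$ rounds contain at most $2t_js$ skips, so at most $2s$ workers skip more than $t_j$ times. Every other worker finishes its packet. ∎

For the next two lemmas, write $\Pi=(\Pi_j)_j$, $\mu_j=\mathbf E[U_j(X)\mid\Pi]$, and $e_j=y_j-\mu_j$. Then $e_0=0$ and $\mu_{J+1}=\mu$.

**Lemma 3:** Assume (5). With probability at least $0.99$, the matrices $\Pi$ have the following properties. All $\mu_j$ have norm at most $20$. Moreover, given any history before phase $j$, a packet of that phase satisfies, with $n=n_j$,

$$
\|\mathbf EW-\mu_{j+1}\|\le(1+1/\Lambda)\|e_j\|, \tag{13}
$$

$$
\mathbf E\|W-\mathbf EW\|^2\le\frac{CS}n\Big(1+\frac{m_{j+1}}{nb}\Big), \tag{14}
$$

$$
\sup_{\|v\|=1}\|\langle v,W-\mathbf EW\rangle\|_{L^\Lambda}\le C\Big(1+\frac{\Lambda^{3/2}R}n\Big). \tag{15}
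$$

The key point is the factor $1/n$ in (15). An ordinary sample mean gives only $1/\sqrt n$.

*Proof:* **Step 1: the matrices.** For $m\ge n$, the singular values of an $m\times n$ standard Gaussian matrix lie in $\sqrt m\pm(\sqrt n+u)$, except with probability $2e^{-u^2/2}$ [22]. Take $u=2\Lambda$. For $1\le j\le J$, the map $\Pi_j$ then preserves all lengths in a fixed subspace of dimension at most $n_j$ within factors $1\pm1/(3\Lambda)$, except with probability $2e^{-2\Lambda^2}$.

For $j\ge1$, let $\mathcal E_j$ be the event that both $\Pi_j$ and $\Pi_{j+1}$ do this on the span of $n_j$ fresh training samples. By Markov's inequality,

$$
\Pr(\mathcal E_j^c\mid\Pi)\le e^{-\Lambda^2} \tag{16}
$$

except with probability $4e^{-\Lambda^2}$ over $\Pi$.

The one-dimensional case gives $\|\Pi_j\mu\|\le18$ except with probability $2e^{-2\Lambda^2}$. Together with the Cauchy–Schwarz inequality, it also gives $\mathbf E\|U_j(X)-\Pi_jX\|\le2Re^{-\Lambda^2}$. So $\|\mu_j-\Pi_j\mu\|\le1$ except with probability $2Re^{-\Lambda^2}$.

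By (3) and a union bound, (16) and $\|\mu_j\|\le20$ hold for all relevant $j$ with probability at least $0.99$. Fix such $\Pi$. Since $\|y_j\|\le21$, we always have $\|e_j\|\le41$.

**Step 2: mean and total variance.** Write

$$
Z=\mu_{j+1}+\Phi e_j+\bar\zeta,\qquad\bar\zeta=\frac1n\sum_{t=1}^n\zeta_t,
$$

where

$$
\zeta_t=U_{j+1}(X_t)-\mu_{j+1}-\Phi(U_j(X_t)-\mu_j).
$$

Given the training samples, the $\zeta_t$ are independent and centered, with $\|\zeta_t\|\le12R$ and $\mathbf E\|\zeta_t\|^2\le36S$. Using $\rho\le\|Z\|+1$, $n\le S\le R^2$, and (4), we get

$$
\mathbf E\rho^2\le CS/n,\qquad\|\rho\|_{L^\Lambda}\le C\Lambda R/\sqrt n . \tag{17}
$$

A standard Gaussian vector $u$ satisfies $\mathbf E[u\,\mathrm{sign}\langle u,z\rangle]=\sqrt{2/\pi}\,z/\|z\|$ for $z\ne0$. Hence $\mathbf E[W\mid Z]=Z$ and $\mathbf EW=\mu_{j+1}+(\mathbf E\Phi)e_j$. This proves (13). It also gives

$$
W-\mathbf EW=(W-Z)+\bar\zeta+(\Phi-\mathbf E\Phi)e_j. \tag{18}
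$$

The last term is bounded by a constant. We have $\mathbf E\|\bar\zeta\|^2\le36S/n$ and $\mathbf E[\|W-Z\|^2\mid Z]\le2\rho^2m_{j+1}/(nb)$. With (17), this proves (14).

**Step 3: fluctuation in one direction.** Fix a unit vector $v$. Given $Z$, the variables $\beta_l\langle v,u_l\rangle$ are independent and have the absolute values of standard Gaussians. They are therefore sub-Gaussian, and (17) gives

$$
\|\langle v,W-Z\rangle\|_{L^\Lambda}\le C\sqrt{\frac\Lambda{nb}}\,\|\rho\|_{L^\Lambda}\le\frac{C\Lambda^{3/2}R}n .
$$

By (18), it remains to prove the same bound for $\langle v,\bar\zeta\rangle$. This is immediate for $j=0$, where $n=1$.

For $j\ge1$, put $Y=(U_j(X),U_{j+1}(X))$ and $\Sigma=\mathbf EYY^\top$. Let $Y_1,\dots,Y_n$ come from the training samples, and set $a=128\Lambda^2R^2$.

We use the matrix Chernoff inequality [23] in the following form. Suppose independent positive semidefinite $D\times D$ matrices have norms at most $\varrho$, and their means sum to $I$. Then their sum dominates $I/2$, except with probability $De^{-1/(8\varrho)}$.

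Apply this to the matrices $Y_tY_t^\top$, together with $aI$ split into sufficiently small deterministic pieces, all conjugated by $(n\Sigma+aI)^{-1/2}$. Since $\|Y\|^2\le8R^2$, we can take $\varrho=1/(16\Lambda^2)$. By (3), except with probability $e^{-\Lambda^2}$,

$$
n\Sigma\preceq2\sum_{t=1}^nY_tY_t^\top+aI. \tag{19}
$$

On $\mathcal E_j$, the matrix $\mathsf U'\mathsf U^+$ sends $\Pi_jx$ to $\Pi_{j+1}x$ for every $x$ in the training span. It vanishes on the orthogonal complement of these sketches. Its norm is at most

$$
\frac{1+1/(3\Lambda)}{1-1/(3\Lambda)}\le1+\frac1\Lambda,
$$

so line 6 keeps it as $\Phi$. Consequently $z=(-\Phi^\top v,v)$ is orthogonal to every $Y_t$, and $\|z\|^2\le5$. When (19) also holds,

$$
\mathbf E[\langle v,\zeta_1\rangle^2\mid\text{training samples}]\le z^\top\Sigma z\le5a/n .
$$

By (4), the conditional $L^\Lambda$ norm of $\langle v,\bar\zeta\rangle$ is then at most $C\Lambda^{3/2}R/n$.

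The event that $\mathcal E_j$ or (19) fails has probability at most $2e^{-\Lambda^2}$. It contributes at most $12R(2e^{-\Lambda^2})^{1/\Lambda}\le CR/n$ to the $L^\Lambda$ norm. This proves (15). ∎

**Lemma 4:** Estimate always ends within $C\Lambda^{10}(h\tau+H)$ iterations. Under (5), for every environment, its output is within $1/4$ of $\mu$ with probability at least $3/4$.

*Proof:* We have $t_j\le4\Lambda n_j$, $n_j\le\tau$, and $M-s\ge M/4$. So the uploads of a phase take at most $C\Lambda^9\tau$ rounds. Its broadcast has at most $C\Lambda m_{j+1}\le C\Lambda^5d$ bits and takes at most $C\Lambda^5H$ iterations, including the wait for the next round. There are at most $\Lambda$ phases, which proves the time bound.

Fix $\Pi$ as in Lemma 3. Let $\nu_j$ and $\kappa_j$ be the right-hand sides of (14) and (15). For $j<J$,

$$
\frac{\nu_j}{N_j}\le\frac{C\Lambda^4S}{\Lambda^8M\tau}\le C\Lambda^{-4}.
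$$

For $j=J$, each of $w_0S/\tau$, $w_0S/d$, and $w_0$ is at most $\tau$. Since $n_J\ge\frac12\min\{\tau,d,S\}$, we get $w_0S/n_J\le2\tau$. Hence

$$
\frac{\nu_J}{N_J}\le\frac C{\Lambda^8\tau}\Big(\frac SM+\frac{w_0S}{n_J}\Big)\le C\Lambda^{-8}.
$$

For every $j$,

$$
\frac{(s+1)\kappa_j}{N_j}\le\frac{C(s+1)(n_j+\Lambda^{3/2}R)}{\Lambda^8M\tau}\le C\Lambda^{-6}.
$$

Also $4s\le N_j\le2^\Lambda$. By Lemmas 1 and 2, the average in line 10 is therefore within $C\Lambda^{-2}$ of $\mathbf EW$ in conditional expectation. Projection does not increase the distance to $\mu_{j+1}$, and rounding adds at most $\Lambda^{-2}$. With (13),

$$
\mathbf E\|e_{j+1}\|\le(1+1/\Lambda)\,\mathbf E\|e_j\|+C\Lambda^{-2}.
$$

Since $e_0=0$ and $J+1\le\Lambda$, it follows that $\mathbf E\|y_{J+1}-\mu\|\le C/\Lambda$. By Markov's inequality, the overall failure probability is at most $0.01+4C/\Lambda$. This is at most $1/4$ when $C_0$ is large. ∎

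## REFERENCES

[1] T. T. Phuong, L. T. Phong, and K. Fukushima, "Distributed stochastic gradient descent with compressed and skipped communication," *IEEE Access*, 2023, doi: 10.1109/ACCESS.2023.3315331.

[2] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: SGD with delayed gradients," *J. Mach. Learn. Res.*, vol. 21, 2020.

[3] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," in *Proc. NeurIPS*, 2022.

[4] A. Tyurin, M. Pozzi, I. Ilin, and P. Richtárik, "Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity," arXiv:2402.04785, 2024.

[5] A. Tyurin, "Proving the limited scalability of centralized distributed optimization via a new lower bound construction," arXiv:2506.23836, 2025.

[6] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," in *Proc. NeurIPS*, 2022.

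[7] T. Dahan, R. Reshef, S. Goldstein, and K. Y. Levy, "Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum," arXiv:2605.02043, 2026.

[8] J.-C. Deville and C.-E. Särndal, "Calibration estimators in survey sampling," *J. Amer. Statist. Assoc.*, vol. 87, 1992.

[9] T. Sarlós, "Improved approximation algorithms for large matrices via random projections," in *Proc. FOCS*, 2006.

[10] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

[11] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," in *Proc. ITCS*, 2018.

[12] G. Lugosi and S. Mendelson, "Robust multivariate mean estimation: The optimality of trimmed mean," *Ann. Statist.*, vol. 49, 2021.

[13] K. Mishchenko, E. Gorbunov, M. Takáč, and P. Richtárik, "Distributed learning with compressed gradient differences," arXiv:1901.09269, 2019.

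[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[15] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[16] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[17] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," in *Proc. COLT*, 2021.

[18] J. Misra and D. Gries, "Finding repeated elements," *Sci. Comput. Program.*, vol. 2, 1982.

[19] S. Yang, D.-Y. Li, and L. Zhang, "Distributed online convex optimization with compressed communication: Optimal regret and applications," arXiv:2604.09276, 2026.

[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

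[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
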